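# How Many Null Steps Does Nonsmooth Convex Optimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cutting plane methods that work inside the epigraph propose a trial point together with a height. The step is null when this pair is not interior to the epigraph. We determine how many null steps are needed if the heights must approach the optimal value at a prescribed rate. The functions are convex and 1-Lipschitz on $\mathbb R^n$, $n\ge4$, with a minimizer in the unit ball. Among the first $k$ oracle calls, the number is of order $(\alpha-1)n\ln k$ for the rate $k^{-\alpha}$, $\alpha>1$, and of order $\theta k$ for the linear rate $e^{-\theta k/n}$, $0<\theta\le1/16$. The constants are absolute. The upper bounds hold for a deterministic method and all large $k$. The lower bounds hold for every randomized method with a local oracle, on one function depending on the method and the rate, almost surely for infinitely many $k$. Bounds for a finite budget of calls are also proved. Only oracle calls are counted, not arithmetic operations.

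**Keywords:** Nonsmooth convex optimization; Null steps; Cutting plane methods; Oracle complexity

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{P}$$

where $f$ belongs to the class $\mathcal F_n$ of convex 1-Lipschitz functions with a minimizer $x^*$ in the closed Euclidean unit ball $B$. The function is known only through an oracle. We write $f^*=f(x^*)$ and call $f(y)-f^*$ the *error* of $y$.

Herskovits, Freire and Tanaka [8] approach (P) through the equivalent program

$$\min_{(x,z)\in\mathbb R^{n+1}} z\quad\text{s.t.}\quad f(x)\le z.\tag{EP}$$

Their method descends in the interior of the epigraph. It proposes a pair $(y,w)$ and accepts it if $f(y)<w$. Otherwise the step is *null* and only supplies a cutting plane. Their analysis concerns the finiteness of each string of null steps. Here we ask how many null steps any method must take.

Poor trial points are the familiar weakness of cutting plane methods, and bundle methods were designed to control them [9]. Upper bounds on null steps are known for particular bundle methods [4, 5]. The oracle complexity of (P) is of order $n\ln(1/\varepsilon)$ for small $\varepsilon$ [13, 2], and is now known in all regimes [15]. That theory determines when the first accurate point can appear, but does not describe the later trial points. A rate $O(k^{-1/2})$ for all trial points is obtained in [14]. Limitations of such guarantees for gradient descent with prescribed step sizes are shown in [10, 11]. The total error of cutting plane rules is bounded in [6]. We know of no earlier lower bound on null steps that covers all methods and rates slower than the optimal one.

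Suppose that the height proposed at call $k$ must be at most $f^*+a_k$ for large $k$. Assume that $\sum a_k<\infty$ and that, for large $k$, the product $ka_k$ is nonincreasing and $a_k\ge e^{-k/(16n)}$. Put $A_k=\sum_{i\ge k}a_i$, and let $\nu_k$ count the null steps among the first $k$ calls. Our main results are the following.

- A deterministic method meets the requirement with $\nu_k\le 11\,n\ln\frac1{ka_{4k}}$ for all large $k$ (Theorem 4.3).
- If $n\ge4$, every method with a local oracle that meets the requirement on $\mathcal F_n$ has, for some $f\in\mathcal F_n$ and almost surely, $\limsup_k \nu_k/(n\ln\frac1{A_k})\ge\frac1{2000}$ (Theorem 5.7).

For the rates in Table 1 these bounds agree up to absolute constants.

Table 1: Optimal order of the number of null steps for $n\ge4$ (the lower bound holds for infinitely many $k$)

| Rate $a_k$ | Null steps among $k$ calls |
|---|---|
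| $1/(k\ln^2k)$ | $n\ln\ln k$ |
| $k^{-\alpha}$, $\alpha>1$ | $(\alpha-1)\,n\ln k$ |
| $\exp(-k^\gamma)$, $0<\gamma<1$ | $nk^\gamma$ |
| $\exp(-\theta k/n)$, $0<\theta\le1/16$ | $\theta k$ |

For the tabulated rates with $a_k\le k^{-2}$, the count is of order $n\ln(1/a_k)$. The null steps alone then cost as much as solving (P) to accuracy $a_k$, however many serious steps accompany them. In particular, linear convergence of the heights forces a positive fraction of null steps. Corollary 5.5 shows that, for fixed $\theta$, this already happens after a number of calls of order $n\ln n$.

Section 2 fixes the model. Sections 3 and 4 present and analyze the method. Section 5 proves the lower bounds, and Section 6 discusses their scope.

## 2 Methods, schedules and central cuts

**Definitions**

*Definition 1.* An oracle is *local* if it gives the same answer at $y$ for any two convex functions that coincide near $y$. A *method* chooses each trial point $y^k$ from the previous answers and a random seed. All rules are assumed measurable. A method that stops is regarded as repeating its output.

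*Definition 2.* An *epigraph method* also chooses a height $w^k$ before call $k$. The call is *serious* if $f(y^k)<w^k$ and *null* otherwise.

*Definition 3.* A *schedule* is a positive sequence $(a_k)$. An epigraph method *keeps* it if $w^k\le f^*+a_k$ for all large $k$. Call $k$ is *high* if the error of $y^k$ exceeds $a_k$. We write $H_k$ for the number of high calls among the first $k$.

If the schedule is kept, then $\nu_k\ge H_k-O(1)$. We prove the lower bounds for $H_k$. They therefore also cover null steps defined by a descent test, provided the error of the current iterate obeys the schedule. The upper bounds use only the function value and one arbitrary subgradient.

**Assumptions**

*Assumption 1.* $\sum a_k<\infty$, and $a_k\ge e^{-k/(16n)}$ for large $k$.

*Assumption 2.* The product $ka_k$ is nonincreasing for large $k$.

Under both assumptions, $A_{\lceil\sqrt k\rceil}\ge ka_k\sum_{\sqrt k\le i\le k}1/i$ for large $k$. Hence

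$$ka_k\ln k\to0.\tag{1}$$

We use Grünbaum's inequality [7] in its log-concave form [12].

**Lemma 2.1.** *For a log-concave probability density, a halfspace whose boundary contains the mean has probability at most $1-1/e$.*

**Lemma 2.2.** *If $K\supseteq B\cap\{f\le f(x)\}$ and the error of $x$ is at least $\varepsilon\in(0,1]$, then $K$ contains a ball of radius $\varepsilon/2$.*

*Proof.* The ball $(1-\varepsilon/2)x^*+(\varepsilon/2)B$ lies in $B$ and within distance $\varepsilon$ of $x^*$. □

## 3 Description of a technique with few null steps

The method stores its best point $x$ and a convex set $K$ containing all better points of $B$. We write $\operatorname{cg}$ for the center of gravity.

Two centers are used. The first is $c=\operatorname{cg}(K+rB)$, which appears in [6]. It controls the null steps. The second is the center of gravity of the part of $K$ near $c$, and it allows an accuracy much finer than $r$. We approach the second center from $x$ in short steps. Evaluating between an inner and an outer point is an idea found in [1, 8].

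Let Assumptions 1 and 2 hold. After changing finitely many terms, we may suppose that $a_1\le1$ and that $ka_k$ is nonincreasing throughout.

### 3.1 Algorithm

**Data.** Set $K=B$, $x=0$, $r=1$ and $N=1$. The first call evaluates $f(0)$ and is counted as serious.

**Step 1)** Start the phase consisting of calls $N+1,\dots,2N$. Set

$$\varepsilon=\frac{a_{4N}}2,\quad L=\ln\frac{60n}\varepsilon,\quad M=\max\Big\{1,\Big\lfloor\frac N{(3nL)^2}\Big\rfloor\Big\},\quad r:=\min\Big\{r,\frac{M\varepsilon}{30n}\Big\}.$$

**Step 2)** Set $Q=K+rB$ and $c=\operatorname{cg}(Q)$.

**Step 3)** Set $\hat x=\operatorname{cg}(K\cap(c+2rB))$ and $d=\hat x-x$.

**Step 4)** Search along $d$. For $i=1,\dots,M$:

i) With $k$ the index of the next call, propose $y=x+d/M$ and $w^k=f(x)+a_k/2$.

ii) Obtain $f(y)$ and $s\in\partial f(y)$. If $f(y)<f(x)$, set $x:=y$.

iii) If $s^Td\ge0$ or $i=M$, go to Step 5.

**Step 5)** Set $K:=K\cap\{v: s^T(v-\hat x)\le0\}$. Call this cut *effective* if now $\operatorname{vol}(K+rB)\le\frac34\operatorname{vol}Q$. Go to Step 2 if it is effective, and to Step 3 otherwise.

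After call $2N$ and its cut, if there is one, abandon any unfinished search, double $N$ and return to Step 1. If $s=0$ ever occurs, then $x$ is optimal and is repeated with heights $f(x)+a_k/2$. □

## 4 Convergence analysis

We first check that the algorithm is well defined. We then charge every null step to an effective cut and show that the schedule is kept. A variant for a fixed target accuracy closes the section.

**Lemma 4.1.** *Whenever Step 3 is entered, $K$ is a convex body, $x\in K$, $B\cap\{f\le f(x)\}\subseteq K\subseteq B$, and*

$$\operatorname{vol}(K\cap(c+2rB))\ge(r/2)^n\operatorname{vol}K.\tag{2}$$

*Proof.* We use induction. If $s^Td<0$, convexity gives $f(y)<f(x)$, so $x$ moves to $y$. The $i$th trial point of a search is therefore $\hat x-(1-i/M)d\in K$. At the point that ends the search, $s^T(\hat x-y)\ge0$. Every $v$ with $f(v)\le f(y)$ satisfies $s^T(v-y)\le0$, and so survives the cut. The cut passes through an interior point of $K$. This proves the assertions other than (2).

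If $c\notin K+rB$, separation and Lemma 2.1 give $\operatorname{vol}(K+rB)\le(1-1/e)\operatorname{vol}Q$, and $c$ would have been recomputed. So some $v\in K$ has $\|v-c\|\le r$. Then $v+(r/2)(K-v)\subseteq K\cap(c+2rB)$, which gives (2). □

**Lemma 4.2.** *A cut is effective if the width of $K$ in the direction $s$, before the cut, is at least $30nr$. Every null step produces such a cut. At any time, at most $3.5\,n\ln(2/r)$ effective cuts have been made.*

*Proof.* Let $\hat s=s/\|s\|$. Since $\|\hat x-c\|\le2r$, the new set $K+rB$ lies in $Q\cap\{v:\hat s^T(v-c)\le3r\}$. The width of $Q$ along $\hat s$ is at least $30nr$. By considering the two cones over a section, we see that every section of $Q$ orthogonal to $\hat s$ has area at most $n\operatorname{vol}Q/(30nr)$. Lemma 2.1 now bounds the remaining fraction of $Q$ by $1-1/e+1/10<3/4$.

At a null step, $s^Td/M\ge f(y)-f(x)\ge a_k/2\ge\varepsilon$, so the search ends. Since $\|s\|\le1$ and $d$ is a difference of points of $K$, the width is at least $M\varepsilon\ge30nr$.

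Finally, $\operatorname{vol}(K+rB)/\operatorname{vol}B$ never increases and lies between $r^n$ and $2^n$. The last assertion follows from $1/\ln(4/3)<3.5$. □

**Theorem 4.3.** *Let Assumptions 1 and 2 hold. There is an index, depending only on $n$ and the schedule, beyond which Algorithm 3.1 satisfies, for all $f\in\mathcal F_n$,*

$$w^k\le f^*+a_k,\qquad \nu_k\le11\,n\ln\frac1{ka_{4k}}.$$

*Proof.* We claim that, for large $N$, the error of $x$ after call $2N$ is at most $\varepsilon$. Suppose not. By Lemma 2.2, $K$ contains a ball of radius $\varepsilon/2$ throughout the phase. Since $\varepsilon$ decreases from phase to phase, $r\ge\varepsilon/(30n)$. So there are at most $3.5nL$ effective cuts.

If $M=1$, every width of $K$ is at least $\varepsilon\ge30nr$, and all $N$ cuts of the phase are effective. Assumption 1 then gives

$$N\le3.5nL\le3.5n\ln(120n)+\tfrac78N,$$

which is false for large $N$.

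Let $M\ge2$. While $c$ is fixed, the ratio $\operatorname{vol}(K\cap(c+2rB))/\operatorname{vol}B$ is at most $(2r)^n$, and each cut multiplies it by at most $1-1/e$. By (2), it is at least $(r\varepsilon/4)^n$ at each Step 3. Each center therefore serves for at most $1+2.2n\ln(8/\varepsilon)\le2.2nL$ cuts. Since $nL\ge4$, the phase uses at most $3.75nL$ centers, and so at most $8.25(nL)^2$ cuts. But it completes at least $\lfloor N/M\rfloor\ge9(nL)^2-1$ searches. This contradiction proves the claim.

For $2N<k\le4N$, the claim gives $w^k\le f^*+a_{4N}/2+a_k/2\le f^*+a_k$.

To count null steps, put $\Lambda=\ln(1/(Na_{4N}))$. We have $M\ge N/(18n^2L^2)$, and both $\Lambda$ and $L$ are nondecreasing in $N$. Hence $r\ge e^{-\Lambda}/(1080n^3L^2)$. By (1), $\Lambda\to\infty$, and for large $N$

$$L=\Lambda+\ln N+\ln(120n)\le2e^\Lambda.$$

For $N<k\le2N$ and large $N$, Lemma 4.2 yields

$$\nu_k\le3.5n\big(3\Lambda+\ln(8640n^3)\big)\le11n\Lambda\le11n\ln\frac1{ka_{4k}}.\qquad\square$$

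For a fixed target accuracy, poor trial points can be limited while keeping the optimal order of the total number of calls. We merge the two centers by means of exponential densities, of the kind underlying the entropic barrier [3].

**Theorem 4.4.** *Let $0<a\le1$ and $0<\varepsilon\le a/(20n)$. There is a deterministic method that, for every $f\in\mathcal F_n$, finds a point of error at most $\varepsilon$ within $5n\ln(2/\varepsilon)$ calls. At most $8n\ln(40n/a)$ of its trial points have error above $a$.*

*Proof.* Put $r=a/(20n)$ and $\omega=\ln(2/r)/\ln(2/\varepsilon)\le1$. Define

$$\Phi_K(\vartheta)=\ln\frac{\int_Ke^{\vartheta^Tv}dv}{\operatorname{vol}B},\qquad \Psi(K)=\min_\vartheta\{\omega\Phi_K(\vartheta)+\Phi_{K+rB}(-\omega\vartheta)\}.$$

The expression in braces is invariant under translations of $K$. If $K$ contains a ball of radius $\varepsilon/2$, we may center this ball at the origin. The expression is then seen to be coercive and at least $\omega n\ln(\varepsilon/2)+n\ln r$. Since $\Psi(B)\le n\ln2$, such a set satisfies

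$$\Psi(B)-\Psi(K)\le2n\ln(2/r).\tag{3}$$

At a minimizing $\vartheta$, the probability measures $\mu_1\propto e^{\vartheta^Tv}$ on $K$ and $\mu_2\propto e^{-\omega\vartheta^Tv}$ on $K+rB$ have the same mean $c$. The method starts from $K=B$, calls the oracle at $c$, and cuts by $s^T(v-c)\le0$. It stops when $s=0$ or $K$ contains no ball of radius $\varepsilon/2$. Its best point then has the required accuracy by Lemma 2.2. Keeping $\vartheta$ fixed and applying Lemma 2.1 to $\mu_1$, we see that each cut lowers $\Psi$ by at least $0.458\,\omega$.

For $\mu\propto e^{\gamma^Tv}$ on a convex body $Q$, a set $E\subseteq Q$, a point $v_0\in Q$ and $0\le\tau<1$, a change of variables gives

$$\mu((1-\tau)E+\tau v_0)=(1-\tau)^n\int_Ee^{\tau\gamma^T(v_0-v)}d\mu(v).\tag{4}$$

Taking $E=Q$ and differentiating at $\tau=0$ shows that $\gamma^T(v_0-\operatorname{mean}\mu)\le n$. We apply this to $\mu_1$ with $v_0=x^*$, and to $\mu_2$ with $v_0=v$. It follows that $-\omega\vartheta^T(x^*-v)\ge-2n$ for all $v\in K+rB$.

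Suppose that the error of $c$ exceeds $a$, so that $\hat s^T(c-x^*)>a$ for $\hat s=s/\|s\|$. Take $\tau=r/a$ and $E=\{v\in K+rB:\hat s^T(v-c)\le r\}$. Then $(1-\tau)E+\tau x^*$ lies in $\{v:\hat s^T(v-c)\le0\}$. By (4) and Lemma 2.1,

$$1-1/e\ge(1-\tau)^ne^{-2n\tau}\mu_2(E)\ge0.85\,\mu_2(E).$$

Thus $\mu_2(E)<3/4$. The new set $K+rB$ lies in $E$, so this cut lowers $\Psi$ by at least $\ln(4/3)$.

Applying (3) before the last call bounds the two counts by $1+4.37n\ln(2/\varepsilon)$ and $1+7n\ln(2/r)$. These imply the stated bounds. □

## 5 Lower bounds

The hard functions contain two search problems. The first has small slopes and delays the method. The second has steep walls and is hidden in a small random cap of a sphere. The method must enter this cap late, when the schedule allows only small errors, and it then overshoots many walls. We prove two lemmas on such search problems, assemble the functions, and treat first a finite budget and then an infinite run.

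Fix a method and a local oracle. We construct 2-Lipschitz functions with minimum value $0$ and a minimizer in $2B$. The map $f\mapsto f(2\,\cdot)/4$ takes them into $\mathcal F_n$ and divides errors by four.

A term in a maximum is called a *piece*. It is *active* where it attains the maximum, and it is *met* at the first call where it is active.

### 5.1 Labyrinths

Nested intervals with hidden signs are classical [13, 2], and random offsets are used in [15] to control ties. Here the offsets also force overshooting, and we count the pieces met instead of the calls made.

For integers $h,J\ge1$, put $\delta_j=20^{-j}/(4\sqrt h)$. For $1\le i\le h$ and $1\le j\le J$, take independent fair signs $\sigma_{ij}$ and independent offsets $b_{ij}$, uniform on $[\delta_j,2\delta_j]$. Set $c_{i1}=0$, $c_{i,j+1}=c_{ij}-\sigma_{ij}4^{-j}/\sqrt h$, and

$$\psi_{ij}(v)=5^{-j}\sigma_{ij}(v_i-c_{ij})+b_{ij},\qquad W(v)=\max_{i,j}\psi_{ij}(v).$$

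We call $W$ a *labyrinth of size $(h,J)$*, and $j$ the *depth* of $\psi_{ij}$.

The majorant $\bar\psi_{ij}(v)=5^{-j}|v_i-c_{ij}|+b_{ij}$ does not depend on $\sigma_{ij}$. Since $\frac45\delta_j+2\delta_{j+1}<\delta_j$, we have

$$\bar\psi_{i,j+1}<\bar\psi_{ij},\qquad\bar\psi_{ij}\ge\delta_j,\qquad W(v)\le\frac{\|v\|}5+\frac1{40}.\tag{5}$$

The point $v^*=(c_{i,J+1})_i$ has norm at most $1/3$. It satisfies $\psi_{ij}(v^*)\le-\frac83\delta_j+2\delta_j$, so $W(v^*)<0$.

Consider $f(x)=\max\{g(x),\ell(x)+\alpha W(Px)\}$, where $g$ is convex, $\ell$ and $P$ are affine, $\alpha>0$, and all four are independent of $W$. We say that call $k$ *passes depth $j$* if $f(y^k)<\ell(y^k)+\alpha\delta_j$.

**Lemma 5.1.** *For each $j\le J$, the following holds with probability at least $1-e^{-hj/8}$. If a call passes depth $j$, then at least $hj/4$ pieces of depth at most $j$ have been met up to and including that call.*

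*Proof.* Condition on everything except the signs. We uncover the signs during the run, in order of depth within each row $i$. Pieces and majorants are understood with the same transformation that is applied to $W$ in $f$.

At a trial point, let $F$ be the largest value of $g$ and the uncovered pieces. Consider the first covered sign of each row. While one of the corresponding majorants is at least $F$, uncover the sign with the largest majorant and update $F$. When this stops, (5) shows that all covered pieces are strictly below $F$. The uncovered signs thus determine $f$ near the trial point, and hence determine the next trial point.

Call an uncovering a success if $\sigma_{ij}$ equals the sign of $(Py^k)_i-c_{ij}$, with the sign of zero taken as $1$. Given the past, a success has probability $1/2$. After a success the piece equals its majorant, which is at least $F$ and at least every covered piece. So the piece is active.

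If a call passes depth $j$, then by (5) all $hj$ signs of depth at most $j$ have been uncovered. List their outcomes in order of uncovering, and complete the list with fair coins if some are never uncovered. This gives $hj$ independent fair coins. By Hoeffding's inequality, fewer than $hj/4$ successes occur with probability at most $e^{-hj/8}$. □

**Lemma 5.2.** *Let $f=\max\{\tilde f,\phi+b\}$, where $\tilde f\ge0$ is convex and $\phi$ is affine. Let $b$ be independent of both and uniform on an interval of length $\Delta$.*

*(a) The runs on $f$ and $\tilde f$ have the same trial points up to and including the call where $\phi+b$ is met.*

*(b) Almost surely, no other piece is active at that call.*

*(c) For fixed numbers $\alpha_k\ge0$ and a fixed index set $I$, the probability that the piece is met at a call $k\in I$ with $f(y^k)\le\alpha_k$ is at most $\sum_{k\in I}\alpha_k/\Delta$.*

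*Proof.* Part (a) follows from locality. The run $(\tilde y^k)$ on $\tilde f$ is independent of $b$. Hence $\phi(\tilde y^k)+b=\tilde f(\tilde y^k)$ has probability zero, and $0\le\phi(\tilde y^k)+b\le\alpha_k$ has probability at most $\alpha_k/\Delta$. Sum over $k$. □

In particular, distinct pieces with independent uniform offsets are almost surely met at distinct calls.

### 5.2 The hard functions

Write $x=(p,t)\in\mathbb R^{h+2}\times\mathbb R^{h'}$, where $h,h'\ge1$ and $h+h'+2=n$. Put

$$f_0(x)=\max\{0,\ \|p\|-1,\ 2\|p\|-4,\ \|t\|-1\}.$$

Fix a convex 2-Lipschitz function $f\ge f_0$, a point $t_0$, numbers $0<\rho\le1$ and $0<\eta\le1/100$, and positive integers $q,J,J'$. Fix also a cap $\Gamma$ of the unit sphere of $\mathbb R^{h+2}$, with normalized measure $|\Gamma|>0$. Draw independently:

- labyrinths $W$ and $W'$ of sizes $(h,J)$ and $(h',J')$, with thresholds $\delta_j$ and $\delta'_j$;
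- directions $u_1,\dots,u_q$, uniform on $\Gamma$;
- offsets $\xi_1,\dots,\xi_q$, uniform on $[4\eta,5\eta]$.

Let $U$ be a matrix, determined by $u_1$, whose $h$ rows are orthonormal and orthogonal to $u_1$. With $\lambda=\rho^2\delta'_{J'}/4$ and $\ell(x)=u_1^Tp-1+\eta$, define

$$D=\rho^2W'\Big(\frac{t-t_0}\rho\Big),\qquad G_i=u_i^Tp-1+\xi_i,\qquad V=\ell+\eta W\Big(\frac{Up}{\sqrt\eta}\Big),$$

$$f^\flat=\max\{f,D,G_1,\dots,G_q\},\qquad f^\sharp=\max\{f,D,G_2,\dots,G_q,-\lambda\ell,V\}.$$

Both functions are convex and 2-Lipschitz. Each $G_i$ is a *gate* that closes a small cap. In $f^\sharp$ the first gate is replaced by the labyrinth $V$, and the slope $-\lambda\ell$ leads into it.

**Lemma 5.3.**

*(a) We have $V<\max\{f_0,G_1\}$ everywhere, and $V<f_0$ where $\|p\|>4$.*

*(b) If $f^\flat(x)\ge4\lambda$ and $G_1(x)<f^\flat(x)$, then $f^\sharp=f^\flat$ near $x$ and $V(x)<f^\sharp(x)$.*

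*(c) In the run on $f^\sharp$, a call that does not pass depth $j$ of $W$ has value at least $\lambda\eta\delta_j/2$.*

*(d) There is a point $(p',t')$, independent of $G_2,\dots,G_q$, at which $D$, $-\lambda\ell$ and $V$ are negative, and such that $\|p'\|=1$, $\|p'-u_1\|\le\sqrt{2\eta}$ and $\|t'-t_0\|\le\rho/3$.*

*(e) For fixed $x$, the inequality $G_i(x)\ge f_0(x)$ confines $u_i$ to a set, not depending on $\xi_i$, of probability at most $5\eta/(2|\Gamma|)$.*

*(f) If $h'J'>4k$, then with probability at least $1-e^{-h'J'/8}$ the first $k$ calls on $f^\flat$ have values at least $4\lambda$.*

*Proof.* (a) By (5),

$$V\le u_1^Tp-1+\tfrac{41}{40}\eta+\tfrac15\sqrt\eta\,\|Up\|.$$

For $\|p\|>4$, this is at most $1.02\|p\|-0.98<2\|p\|-4$. For $\|p\|\le4$, put $E=\max\{4\eta,\|p\|-u_1^Tp\}$. Then $\|Up\|^2\le\|p\|^2-(u_1^Tp)^2\le8E$, so $V\le u_1^Tp-1+0.6E$. On the other hand, $\max\{f_0,G_1\}\ge u_1^Tp-1+E$.

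(b) We have $-\lambda\ell(x)\le\lambda(2+f^\flat(x))<f^\flat(x)$. By (a), also $V(x)<f^\flat(x)$. So all pieces in which the two functions differ are inactive near $x$.

(c) If $f^\sharp(x)<\lambda\eta\delta_j/2$, then $\ell(x)>-\eta\delta_j/2$. Hence $f^\sharp(x)<\ell(x)+\eta\delta_j$.

(d) Start from $(1-\eta+\tau)u_1+\sqrt\eta\,U^Tv^*$, with $\tau>0$ small. Its norm is less than one. Add a vector orthogonal to $u_1$ and to the rows of $U$ to obtain a unit vector $p'$. There $\ell=\tau$, $V=\tau+\eta W(v^*)<0$, and $\|p'-u_1\|^2=2(\eta-\tau)$. For $t'$, add to $t_0$ the corresponding point $v^*$ of $W'$, multiplied by $\rho$.

(e) The inequality implies $u_i^Tp+5\eta\ge\max\{1,\|p\|\}$. Thus $p\ne0$ and $u_i^Tp/\|p\|\ge1-5\eta$. On the unit sphere of $\mathbb R^3$ this cap has measure $5\eta/2$. In higher dimension its measure is no larger, as one sees by projecting onto a three-dimensional subspace containing $p$ and normalizing.

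(f) A call of value below $4\lambda$ passes depth $J'$ of $W'$. Apply Lemmas 5.1 and 5.2(b). □

### 5.3 A finite budget of calls

**Theorem 5.4.** *There is an absolute constant $N_0$ with the following property. Let $4\le n\le k\le N$, $N\ge N_0$ and $0<a\le N^{-8}$. For every method with a local oracle there is $f\in\mathcal F_n$ such that, with probability at least $1/2$, one of the following holds:*

*(i) all of $y^1,\dots,y^N$ have error above $ae^{-75k/n}$;*

*(ii) at least $\frac n{140}\ln\frac1a$ of $y^{k+1},\dots,y^N$ have error above $a$.*

*Proof.* Take $h=\lfloor(n-2)/2\rfloor$, so that $h,h'\ge n/5$. In Section 5.2, let $f=f_0$, $t_0=0$, $\rho=q=1$, and let $\Gamma$ be the whole sphere. Set

$$\eta=\frac1{100N},\qquad J'=\Big\lceil\frac{5k}{h'}\Big\rceil,\qquad J=\Big\lfloor\tfrac12\log_{20}\frac1a\Big\rfloor.$$

By Lemma 5.3(d), $f^\sharp$ vanishes at a point of $2B$.

By Lemmas 5.2(a) and 5.3(e),(f), outside an event of probability $1/40+e^{-5/2}$, the first $k$ calls on $f^\flat$ satisfy the hypotheses of Lemma 5.3(b). The run on $f^\sharp$ then meets no piece of $V$ in these calls.

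By Lemma 5.2(c), the probability that a piece of $V$ is met during the first $N$ calls, with value at most $4a$, is at most

$$\sum_{j\le J}\frac{4aNh}{\eta\delta_j}\le1700N^{7/2}\sqrt a\le1700N^{-1/2}.$$

The conclusion of Lemma 5.1 for depth $J$ of $W$ fails with probability at most $e^{-J/8}$. For large $N_0$, all these probabilities add up to less than $1/2$. We exclude these events.

If one of the first $N$ calls passes depth $J$, then at least $hJ/4\ge\frac n{140}\ln\frac1a$ of the calls $k+1,\dots,N$ have values above $4a$. Otherwise, by Lemma 5.3(c), all $N$ values are at least

$$\frac{\lambda\eta\delta_J}2\ge\frac{\sqrt a\,e^{-75k/n}}{256000\,N^2}>4ae^{-75k/n}.$$

By averaging, one realization of $f^\sharp$ works with probability at least $1/2$ over the seed. Rescaling completes the proof. □

Theorem 4.4 shows that the count in (ii) has the optimal order.

**Corollary 5.5.** *Let $n\ge4$, $0<\theta\le1$ and $a_i=e^{-\theta i/n}$. Suppose that $N\ge N_0$ and $N\ge2400\,\theta^{-2}n\ln N$. Then every method with a local oracle has $H_N\ge\theta^2N/42000$ on some $f\in\mathcal F_n$, with probability at least $1/2$.*

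*Proof.* Apply Theorem 5.4 with $k=\lceil\theta N/300\rceil\le\theta N/200$ and $a=a_k\le N^{-8}$. In case (i), all errors exceed $e^{-0.38\theta N/n}$, so all calls from $N/2$ to $N$ are high. In case (ii), there are at least $\theta k/140$ high calls. □

### 5.4 An infinite run on one function

Let Assumption 1 hold. Take $h'=1$ and $h=n-3\ge n/4$. In this subsection, a call is high when its function value exceeds $a_k$.

Call $f=\max\{f_0,g\}$ *admissible*, with *anchor* $(u_0,t_0)$, if $g$ is convex and 2-Lipschitz, $\|u_0\|=1$, $|t_0|<1$ and $g(u_0,t_0)<0$. Such a function has minimum value zero. Put

$$\chi_u(x)=\max\{0,u^Tp-1\},\qquad Z(f,u)=\{x:f(x)=\chi_u(x)\}.$$

For a unit vector $u$, we have $f-\chi_u\ge\max\{0,\|x\|/4-4\}$. So $Z(f,u)$ is compact. Each of its points either is a zero of $f$ or has $p$ equal to a positive multiple of $u$.

An index $k$ is a *witness* for a run if its first $k$ values are positive and

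$$H_k\ge\frac n{2000}\ln\frac1{A_k}.\tag{6}$$

**Proposition 5.6.** *Let $f$ be admissible with anchor $(u_0,t_0)$. Let $O\supseteq Z(f,u_0)$ be open, $N\ge1$ and $0<\beta<1$. There are an admissible $f'\ge f$, with an anchor $(u',t')$, and an open set $O'$ such that:*

*(a) $f'=f$ outside $O$, and $Z(f',u')\subseteq O'\subseteq O$;*

*(b) with probability above $1-\beta$, the run on $f'$ has a witness $k\ge N$ with $y^1,\dots,y^k\notin\overline{O'}$.*

*Proof.* **Confinement.** There is $\zeta>0$ such that $f-\chi_{u_0}\ge\zeta(1+\|x\|)$ outside $O$. Choose $0<\rho<\min\{1,\zeta/5\}$ so small that $g<0$ and $|t|<1$ within distance $4\rho$ of the anchor. Let $\Gamma$ consist of the unit vectors within $\rho$ of $u_0$. We will take $\eta\le\rho^2$.

The functions $D$, $-\lambda\ell$ and $G_i$ are then at most $\chi_{u_0}+5\rho(1+\|x\|)$. With Lemma 5.3(a), this gives $f^\sharp=f$ outside $O$. Also $Z(f^\sharp,u)\subseteq O$ for every unit vector $u$ with $\|u-u_0\|<3\rho$. This includes the vector $p'$ of Lemma 5.3(d).

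**Parameters.** Put $R=20^9$. For large $j$, let $k_j$ be the last index $k$ with $A_k>R^{-j}$. Since $\ln R<27$, we have

$$\sum_{k>k_j}a_k\le R^{-j},\qquad\text{and (6) holds if }k\le k_j\text{ and }H_k\ge\frac{nj}{64}.\tag{7}$$

Assumption 1 gives $k_j\ge2nj$ for large $j$. Hence $k_{2j}-k_j\ge nj$ for infinitely many $j$, since otherwise $k_{2^i}\le n2^i+O(1)$.

For a large integer $j_0$, set

$$\eta=2^{-j_0},\qquad m=nj_0,\qquad q=m^2,\qquad J'=5k_{j_0}.$$

These choices determine $\lambda$. Next choose $j_1>j_0$ with

$$k_{2j_1}-k_{j_1}\ge nj_1,\qquad\lambda\eta\delta_{8j_1}/2>R^{-j_1},\tag{8}$$

and put $J=8j_1$.

**Likely events.** Each of the following four events has probability tending to one as $j_0\to\infty$.

*(E1) The function $f^\sharp$ is admissible with anchor $(p',t')$.* Only the gates $G_2,\dots,G_q$ can prevent this. By Lemma 5.3(d),(e), they do so with probability at most $5q\eta/(2|\Gamma|)$.

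*(E2) Let $\kappa$ be the smaller of $k_{j_0}$ and the index of the $m$th high call on $f^\flat$, taken as infinite if there is none. The first $\kappa$ calls on $f^\flat$ have values at least $4\lambda$ and do not meet $G_1$.* The assertion about values is Lemma 5.3(f). To treat $G_1$, compare with the run in which this gate is omitted, which is independent of $(u_1,\xi_1)$. By Lemmas 5.2(a) and 5.3(e), the probability that $G_1$ is met at a call that is not high is at most

$$\sum_k\frac{5\eta}{2|\Gamma|}\min\Big\{1,\frac{a_k}\eta\Big\}=\frac5{2|\Gamma|}\sum_k\min\{\eta,a_k\}.$$

This tends to zero by summability. By Lemma 5.2(b), at most $m$ gates are met at high calls up to $\kappa$. The gates are exchangeable in $f^\flat$, so $G_1$ is among these with probability at most $m/q$.

*(E3) In the run on $f^\sharp$, the conclusion of Lemma 5.1 holds for $W$ at every depth $j$ with $j_0/4\le j\le J$.* The failure probability is at most $\sum_{j\ge j_0/4}e^{-j/8}$.

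Call a piece of $V$ of depth $j$ *early* if it is met by call $k_{\max\{j,j_0\}}$.

*(E4) Every piece of $V$ that is met and is not early is met at a high call.* By Lemma 5.2(c) and (7), the failure probability is at most

$$\sum_j\frac{hR^{-\max\{j,j_0\}}}{\eta\delta_j}\le4h^{3/2}\sum_j(40/R)^{\max\{j,j_0\}}.$$

**Finding a witness.** Assume (E1)–(E4), with $j_0$ so large that $m,k_{j_0}\ge N$. By Lemma 5.3(b), the runs on $f^\flat$ and $f^\sharp$ agree up to $\kappa$. If $m$ of these calls are high, then $\kappa\ge N$ is a witness by (7).

Otherwise $\kappa=k_{j_0}$, and no piece of $V$ is met by that call. There are two cases.

Suppose first that an early piece exists. Take one of least depth $j$, so that $j>j_0$. It is met by call $k_j$, at a point with $\|p\|\le4$. There its value $\psi_{ij}$ is at most

$$5^{-j}\Big(\frac4{\sqrt\eta}+\frac13\Big)+2\delta_j\le5\Big(\frac{\sqrt2}5\Big)^j<\delta_{j'},\qquad j'=\lceil j/4\rceil.$$

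The last inequality holds for large $j_0$ because $\sqrt2/5<20^{-1/4}$. Since the piece is active, this call passes depth $j'$.

By (E3), at least $hj/16\ge nj/64$ pieces of depth at most $j'$ are met by the first call that passes depth $j'$. None of them is early, because $j'<j$. By (E4), they are met at distinct high calls. Let $k$ be the last of these calls. Then $k_{j_0}<k\le k_j$, and all earlier values are positive by Lemma 5.3(c). So $k$ is a witness by (7).

Suppose next that no piece is early. By call $k=k_{2j_1}$, only pieces of depth below $2j_1$ have been met. There are fewer than $hJ/4$ of them. By (E3), none of these calls passes depth $J$. By Lemma 5.3(c) and (8), all their values exceed $R^{-j_1}$. Hence all calls in $(k_{j_1},k]$ are high. Thus $H_k\ge nj_1$, and $k$ is again a witness by (7).

**Fixing the function.** For large $j_0$, averaging gives an admissible realization $f'$ of $f^\sharp$ that has a witness $k\ge N$ with probability above $1-\beta$ over the seed.

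Only countably many open rays from the origin contain the $p$ component of a trial point with positive probability. Perturb $p'$ slightly to a unit vector $u'$ on no such ray. Then $(u',t')$ is still an anchor, and $Z(f',u')\subseteq O$.

Almost surely, the finitely many points up to the first witness $k\ge N$, when it exists, have positive distance from the compact set $Z(f',u')$. A sufficiently small neighborhood $O'$ of this set therefore satisfies (a) and (b). □

**Theorem 5.7.** *Let $n\ge4$ and let Assumption 1 hold. For every deterministic or randomized method with a local oracle, there is $f\in\mathcal F_n$ such that, almost surely,*

$$\limsup_{k\to\infty}\frac{H_k}{n\ln(1/A_k)}\ge\frac1{2000}.$$

*For an epigraph method that keeps the schedule, the same bound holds for $\nu_k$.*

*Proof.* Start from $f_0=\max\{f_0,-1\}$ and $O_0=\mathbb R^n$. Apply Proposition 5.6 repeatedly, with $N=i$ and $\beta=2^{-i}$ at stage $i$. This gives increasing functions $f_i$ and decreasing open sets $O_i$.

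The zero sets of the $f_i$ are nested, nonempty, compact subsets of $2B$. Hence $f=\sup_if_i$ is finite, convex and 2-Lipschitz, and attains its minimum value zero in $2B$.

Outside $O_i$ we have $f=f_i$. By locality, the run on $f$ has a witness $k\ge i$ with probability above $1-2^{-i}$. These events decrease with $i$, so each has probability one. Thus there are infinitely many witnesses almost surely.

Apply this construction to the schedule $(4a_k)$ and rescale. Since $\ln(1/(4A_k))\sim\ln(1/A_k)$, the bound for $H_k$ follows. The bound for $\nu_k$ follows from $\nu_k\ge H_k-O(1)$. □

Allowing a constant that depends on $f$ in the rate does not change the order. The schedule $a_k/\sqrt{A_k}$ satisfies Assumption 1, eventually exceeds every multiple of $a_k$, and has tails at most $2\sqrt{A_k}$. So the bound on $\nu_k$ holds, with $1/4000$, for any method with $w^k\le f^*+O(a_k)$ on each $f\in\mathcal F_n$.

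## 6 Conclusions

For $n\ge4$ and under Assumptions 1 and 2, Theorems 4.3 and 5.7 determine the optimal order of the number of null steps whenever $\ln(1/A_k)$ and $\ln(1/(ka_{4k}))$ are comparable. This includes all rates in Table 1. The lower bound applies to the algorithm of [8] for every choice of matrices, multipliers and stored cuts. It applies equally to methods that solve quadratic subproblems. We make no claim about which schedules these particular algorithms keep.

The sharp lower bound holds for infinitely many $k$. For linear rates, Corollary 5.5 gives a bound at every sufficiently large budget, with fraction of order $\theta^2$ instead of $\theta$. Our lower bounds do not address dimensions below four or restricted classes such as strongly convex functions. The methods use exact centers of gravity and exact means, and their arithmetic cost has not been analyzed.
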